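\documentclass{article}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\Xcal{\mathcal{X}}
\def\Wcal{\mathcal{W}}
\def\Zcal{\mathcal{Z}}
\def\Qcal{\mathcal{Q}}
\newcommand{\BlackBox}{\hfill\rule{1.5ex}{1.5ex}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\NID}{NID}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Kernels for Strings Defined by the Information Distance:\\ the Exact Set of Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bandwidths at which the information distance $E$, the
universal dissimilarity behind learning by compression, yields a positive
definite kernel. Neither this distance nor any power of it is Euclidean, but
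this does not decide whether $2^{-\beta E}$ is a kernel for a given $\beta$.
We prove that $2^{-\beta E}$ is within a constant factor of a positive definite
kernel if and only if
$\beta\in\{\frac23,\frac45,\frac67,\dots\}\cup[1,\infty)$. For every other
$\beta>0$, any positive definite kernel errs by a factor $2^{\Omega(n)}$ on
strings of length $n$. The kernels are obtained from a perceptron run on
semidefinite matrices, and the obstructions from character sums over Hermitian
matrices of rank one. We show further that $2^{-2E/3}$ dominates every kernel
that decreases to zero as a function of $E$, and we deduce the best margin such
kernels can reach. The same exponents govern ordinary codes on finite sets,
where positive definiteness costs at most one bit of code length at an
admissible exponent and an unbounded number of bits at any other.
\end{abstract}

\section{Introduction}
Measuring how well two objects compress together is one of the few ways to
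compare data without first choosing features. To use such a comparison in a
support vector machine or a Gaussian process, one must turn it into a positive
definite (p.d.) kernel\footnote{A symmetric real function $k(x,y)$ is p.d.\ if
all its finite Gram matrices $[k(x_i,x_j)]_{i,j}$ are positive semidefinite.}.

The ideal form of this comparison is the information distance of Bennett, G\'acs,
Li, Vit\'anyi and Zurek~\cite{BGLVZ}. Its normalized version~\cite{LCLMV} and
the approximations given by real compressors~\cite{CiV} were first used for
clustering, where definiteness plays no role. Kernels with a compression
interpretation were built from mixtures of sources in a chosen
model~\cite{See,CuV}, and are p.d.\ by design. More recently the information
distance itself has been brought into kernel methods~\cite{HHO}, which raises the
question of which functions of it are p.d.

Write $K$ for prefix Kolmogorov complexity. The distance has two standard forms,
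$$
E(x,y)=K(x,y)-\min\{K(x),K(y)\},\qquad d_K(x,y)=\max\{K(x|y),K(y|x)\}.
$$
They agree up to a term logarithmic in the lengths of $x$ and $y$, and the first
is the one that compressors are used to approximate. Hutter~\cite{Hut} began the
study of the geometry of $d_K$, with kernel methods as one motivation. He proved
that $d_K$ is not Euclidean and asked whether some power of it is.
Hou~\cite[Corollary 2]{Hou} answered in the negative. By Schoenberg's theorem,
these results say that $\exp(-\beta d_K^\alpha)$ cannot be p.d.\ for
\emph{all} $\beta>0$.

A kernel method needs only \emph{one} bandwidth, and these results leave open
which bandwidths are available. Their proofs place a fixed finite metric space
among strings at a growing scale. For a fixed $\beta$, the Gram matrix of such a
configuration tends to the identity, so that no obstruction remains. We settle
here three questions: \textit{(i)}~for which $\beta$ is $2^{-\beta E}$ a kernel,
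up to the bounded factor that comes from the choice of a reference machine;
\textit{(ii)}~how slowly can any kernel decay as a function of $E$; and
\textit{(iii)}~how much code length must an ordinary code give up for its
similarity to become exactly p.d.

The answer to \textit{(i)} is the set
$$
\Wcal=\Bigl\{\frac{2j}{2j+1}:\ j=1,2,\dots\Bigr\}\cup[1,\infty).
$$
The half-line is elementary: there the Gram matrices have bounded row sums, and
it suffices to enlarge the diagonal. Below $1$ the admissible exponents are
isolated. For instance $\frac23$ and $\frac45$ give kernels, while
$\frac12$ and $\frac34$ are exponentially far from doing so. The answer to
\textit{(ii)} is $2^{-2E/3}$. The answer to \textit{(iii)} is one bit if
$\beta\in\Wcal$, and $\Theta(\log N)$ bits on $N$ objects otherwise.

Sets of this shape are known elsewhere. The kernel $\det(X+Y)^{-\beta}$ on real
positive definite matrices is p.d.\ on a set of half-integers followed by a
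half-line~\cite{Sra}, and the majorant property of Fourier series depends on the
parity of an exponent~\cite{Bac}. We use neither result. The smallest of our
obstructions is a close relative of the generalized quadrangle graphs that show
the asymmetry between the positive and negative eigenvalues of a
graph~\cite{EL,RST,Zha}.

The plan is as follows. Section~\ref{sec:setting} fixes the setting and states
the main theorem. Section~\ref{sec:odd} constructs the kernels.
Section~\ref{sec:rank} excludes all other exponents, and then all slower decays.
Section~\ref{sec:finite} treats codes on finite sets and margins.

\section{Kernels on Strings up to Bounded Factors}\label{sec:setting}
Let $\Xcal=\{0,1\}^*$. Logarithms are in base $2$. We define $K(x,y)$ as the
smaller of the complexities of the two ordered pairs, so that it is exactly
symmetric. We use the following standard facts~\cite{LV}, in which $n\ge2$ is any
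bound on the lengths of $x$ and $y$.
\begin{itemize}
\item[(K1)] The function $2^{-K(x,y)}$ is lower
semicomputable\footnote{A nonnegative function $a$ is lower semicomputable if it
is the pointwise limit of a nondecreasing sequence $(a_s)$ of nonnegative
rational-valued functions, computable uniformly in $s$.} and summable on
$\Xcal^2$. Also $\sum_y2^{-K(y|x)}\le1$ and $K(x)\le n+O(\log n)$.
\item[(K2)] (Coding theorem.) If $b\geq0$ is lower semicomputable and summable on
$\Xcal^2$, then $b(x,y)=O(2^{-K(x,y)})$. The same holds on $\Xcal$ with $K(x)$.
\item[(K3)] $K(x)-O(1)\le K(x,y)\le K(x)+K(y|x)+O(1)$, and
$K(x,y)\ge K(x)+K(y|x)-O(\log n)$.
\item[(K4)] If a fixed algorithm, on input $x$, halts with a list of $D$ strings
containing $y$, then $K(y|x)\le\log D+O(1)$.
\end{itemize}
From (K3) and (K4) we get
\begin{equation}\label{eq:compare}
-O(1)\le E\le d_K+O(1)\le E+O(\log n),\qquad E(x,x)=O(1).
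\end{equation}
Applying (K2) to $b(x)=\sum_y2^{-K(x,y)}$ gives a constant $C_0$ such that
\begin{equation}\label{eq:kraft}
\sum_y2^{-E(x,y)}\le 2^{K(x)}\sum_y2^{-K(x,y)}\le C_0\qquad\text{for all }x.
\end{equation}
By Jensen's inequality, for every set $S$ of $N$ strings and $0<\gamma\le1$,
\begin{equation}\label{eq:jensen}
\frac1N\sum_{y\in S}2^{-\gamma E(x,y)}\le (C_0/N)^{\gamma}.
\end{equation}

A change of reference machine alters $E$ by a bounded amount. The following
notion does not depend on that choice.

\begin{definition}[Essential positive definiteness]
A function $a:\Xcal^2\to[0,\infty)$ is essentially p.d.\ if there are a p.d.\
kernel $k$ on $\Xcal$ and a constant $C$ with $a/C\le k\le Ca$ everywhere. We
then write $k\asymp a$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\beta>0$, and let $\Delta(x,y)$ be either $E(x,y)$ or $K(x,y)$.
\begin{itemize}
\item[(a)] If $\beta\in\Wcal$, then $2^{-\beta\Delta}$ is essentially p.d.
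\item[(b)] If $\beta\notin\Wcal$, there is $c_\beta>0$ such that every p.d.\
kernel $k>0$ on $\{0,1\}^n$ satisfies
$$
\max_{x,y\in\{0,1\}^n}\bigl|\log k(x,y)+\beta\Delta(x,y)\bigr|\ \ge\ c_\beta n-O(1),
$$
where the last term does not depend on $k$ or $n$.
\end{itemize}
\end{theorem}

By~\eqref{eq:compare}, a p.d.\ kernel with $-\log k=\beta d_K+O(\log n)$
therefore exists if and only if $\beta\in\Wcal$. Logarithmic accuracy is the usual
standard for $d_K$; we do not determine whether it can be improved to $O(1)$ for
this form of the distance when $\beta<1$. The theorem also applies as it stands to
$\Delta=K(x,y)-\frac12K(x)-\frac12K(y)$ and to the mutual information similarity
$2^{\beta(K(x)+K(y)-K(x,y))}$, since positive factors $g(x)g(y)$ do not affect
definiteness.

It is enough to prove (a) for $K(x,y)$ and (b) for $E$, by the next lemma.

\begin{lemma}\label{lem:transfer}
If $2^{-\beta K(x,y)}$ is within a factor $C$ of a p.d.\ kernel on a set
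$F\subset\Xcal$, then so is $2^{-\beta E(x,y)}$.
\end{lemma}
\textit{Proof.} We have
$2^{-\beta E(x,y)}=2^{-\beta K(x,y)}\min\{2^{\beta K(x)},2^{\beta K(y)}\}$. The
second factor is p.d., because
$\min\{a,b\}=\int_0^\infty\mathbf 1_{t<a}\mathbf 1_{t<b}\,dt$ for $a,b\geq0$. A
product of p.d.\ kernels is p.d.\ by Schur's theorem.\BlackBox

\medskip
We identify functions of two variables with matrices. Inequalities, powers, the
parts $Z^{\pm}=\max\{\pm Z,0\}$ and the norms
$\|Z\|_r=(\sum_{x,y}|Z(x,y)|^r)^{1/r}$ are all taken \emph{entrywise}, and
$\langle Z,M\rangle=\sum_{x,y}Z(x,y)M(x,y)$. For $0<\beta<1$ we use the conjugate
exponents
$$
p=\frac1\beta,\qquad r=\frac1{1-\beta}.
$$
Such a $\beta$ lies in $\Wcal$ exactly when $r$ is an odd integer.

\section{Odd Powers of Gram Matrices and Admissible Exponents}\label{sec:odd}
We construct a p.d.\ kernel lying above $2^{-\beta K(x,y)}$, and then use the
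coding theorem to show that it is not much larger. The parity of $r$ enters only
through the first of two elementary lemmas.

\begin{lemma}\label{lem:odd}
If $Z$ is a finite positive semidefinite matrix and $r$ is an odd positive
integer, then $\|Z^-\|_r\le\|Z^+\|_r$.
\end{lemma}
\textit{Proof.} The entrywise power $Z^r$ is positive semidefinite by Schur's
theorem. The sum of its entries, $\|Z^+\|_r^r-\|Z^-\|_r^r$, is therefore
nonnegative.\BlackBox

\begin{lemma}\label{lem:sep}
Let $\Qcal$ be a nonempty compact convex set of symmetric matrices of a given
finite size. Suppose that for every positive semidefinite $Z\ne0$ some
$M\in\Qcal$ has $\langle Z,M\rangle\ge0$. Then $\Qcal$ contains a positive
semidefinite matrix.
\end{lemma}
\textit{Proof.} Otherwise, strict separation gives a symmetric $Z\neq0$ for which
$\langle Z,\cdot\rangle$ is negative on $\Qcal$ and nonnegative on the
semidefinite cone. That cone is self-dual, so $Z$ belongs to it, contrary to the
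hypothesis.\BlackBox

\medskip
These lemmas produce p.d.\ majorants of small $\ell^p$ norm. This is not yet
enough, since the coding theorem applies only to lower semicomputable functions,
and the best majorant of $A$ need not increase with $A$. We build a monotone
envelope instead. The update below is that of the $p$-norm perceptron~\cite{GLS},
and is also close to online covering with a convex objective~\cite{Aza}.

\begin{proposition}\label{prop:envelope}
Let $r\ge3$ be odd and $p=r/(r-1)$. Let $A:\Xcal^2\to[0,\infty)$ be symmetric and
lower semicomputable, with $\|A\|_p<\infty$. There exist a lower semicomputable
$B\ge0$ and a p.d.\ kernel $k$ on $\Xcal$ such that
$$
\|B\|_p\le2r\|A\|_p\qquad\text{and}\qquad A\le k\le A+B.
$$
\end{proposition}
\textit{Proof.} Let $A_s\uparrow A$ be computable rational approximations. Let
$\Zcal$ be the set of nonzero, finitely supported, positive semidefinite matrices
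on $\Xcal$ with rational entries. Membership in $\Zcal$ is decidable through
principal minors. Hence there is a computable sequence $Z_1,Z_2,\dots$ in $\Zcal$
in which each element occurs infinitely often.

Put $\Phi(U)=\frac1r\|U\|_r^r$ and $U_0=V_0=0$. Step $s$ is \emph{accepted} if
\begin{equation}\label{eq:accept}
\Phi(U_{s-1}+Z_s^+)-\Phi(U_{s-1})\le\langle Z_s^-,A_s\rangle,
\end{equation}
in which case $U_s=U_{s-1}+Z_s^+$ and $V_s=V_{s-1}+Z_s^-$. Otherwise both matrices
are left unchanged. The test compares two rational numbers, so $(U_s)$ is a
computable nondecreasing sequence of finitely supported symmetric matrices.

We first bound this sequence. Summing~\eqref{eq:accept} over accepted steps and
using H\"older's inequality,
$$
\tfrac1r\|U_s\|_r^r\le\langle V_s,A\rangle\le\|V_s\|_r\|A\|_p .
$$
The matrix $Y=U_s-V_s$ is a sum of elements of $\Zcal$, hence positive
semidefinite. It satisfies $Y^+\le U_s$ and $V_s=U_s-Y\le U_s+Y^-$. By
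Lemma~\ref{lem:odd},
$$
\|V_s\|_r\le\|U_s\|_r+\|Y^-\|_r\le\|U_s\|_r+\|Y^+\|_r\le2\|U_s\|_r .
$$
Thus $\|U_s\|_r^{r-1}\le2r\|A\|_p$ for all $s$. The limit $U=\lim_sU_s$ is
finite, the matrix $B=U^{r-1}$ is symmetric and lower semicomputable, and
$\|B\|_p=\|U\|_r^{r-1}\le2r\|A\|_p$.

Now fix $Z\in\Zcal$. It has a positive diagonal entry and $U$ is finite, so it is
accepted only finitely often. It is therefore rejected at arbitrarily late steps.
Both sides of~\eqref{eq:accept} are sums over the finite support of $Z$, and
passing to the limit along these steps gives
$$
\frac1r\sum_{x,y}\Bigl[\bigl(U(x,y)+Z^+(x,y)\bigr)^r-U(x,y)^r\Bigr]\ \ge\ \langle Z^-,A\rangle .
$$
Apply this to $\varepsilon Z\in\Zcal$ for rational $\varepsilon>0$, divide by
$\varepsilon$ and let $\varepsilon\to0$. We obtain
\begin{equation}\label{eq:cover}
\langle Z^+,B\rangle\ge\langle Z^-,A\rangle .
\end{equation}
By density, \eqref{eq:cover} holds for every finitely supported real positive
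semidefinite $Z$.

Let $F\subset\Xcal$ be finite, and let $\Qcal$ consist of the symmetric matrices
$M$ on $F$ with $A\le M\le A+B$. Given a positive semidefinite $Z$ on $F$, the
matrix $M=A+B\,\mathbf 1_{Z>0}$ lies in $\Qcal$ and satisfies
$\langle Z,M\rangle\ge\langle Z^+,B\rangle-\langle Z^-,A\rangle\ge0$. By
Lemma~\ref{lem:sep}, $\Qcal$ contains a positive semidefinite matrix $k_F$. Let
$F$ increase to $\Xcal$. Each entry of $k_F$ stays in a fixed compact interval, so
a subsequence converges pointwise. Its limit $k$ is p.d.\ and satisfies
$A\le k\le A+B$.\BlackBox

\medskip\noindent
\textit{Proof of Theorem~\ref{thm:main}(a).} Let $A(x,y)=2^{-\beta K(x,y)}$.
Suppose first that $\beta=1-1/r$ with $r\geq3$ odd. By (K1), $A$ satisfies the
hypotheses of Proposition~\ref{prop:envelope}. The resulting $B^p$ is lower
semicomputable and summable, so (K2) gives $B^p\le CA^p$ for some $C$. Hence
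$A\le k\le(1+C^\beta)A$.

Suppose now that $\beta\ge1$. Let $k$ be $A$ with the row sum $\sum_yA(x,y)$ added
to each diagonal entry. This kernel is diagonally dominant, hence p.d. By
\eqref{eq:kraft} and~\eqref{eq:compare},
$$
\sum_yA(x,y)\le\Bigl(\sum_y2^{-K(x,y)}\Bigr)^\beta\le C_0^\beta\,2^{-\beta K(x)}=O(A(x,x)),
$$
so $k\asymp A$. In both cases Lemma~\ref{lem:transfer} gives the claim for
$E$.\BlackBox

\medskip
For $\beta\in\Wcal$ we write $k_\beta$ for a p.d.\ kernel with
$k_\beta\asymp2^{-\beta E}$. Since $E(x,x)=O(1)$, we may normalize it so that
$k_\beta(x,x)=1$. Like the distance itself, it is not computable.
Section~\ref{sec:codes} gives the counterpart for codes that can be written down.

\section{Character Sums over Hermitian Matrices of Rank $1$}\label{sec:rank}
To exclude the other exponents we need semidefinite matrices for which
Lemma~\ref{lem:odd} fails by a large factor. Let $q$ be a power of $2$ and
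$m\ge2$. Let $G$ be the additive group of Hermitian\footnote{Conjugation in
$\FF_{q^2}$ is $t\mapsto t^q$, $H^*$ is the conjugate transpose of $H$, and $H$ is
Hermitian if $H^*=H$.} $m\times m$ matrices over $\FF_{q^2}$. It has $N=q^{m^2}$
elements. We write $N_j$ for the number of those of rank $j$, and fix a
nontrivial additive character $\chi$ of $\FF_q$.

The next lemma collects classical facts about the Hermitian forms
graph~\cite[Section 9.5]{BCN}. Its first part is a finite-field version of
integrating $e^{-v^\top\Sigma v}$ over $v$, the technique by which p.d.\ kernels
insensitive to the null eigenvalues of $\Sigma$ are built in~\cite{Cut}.

\begin{lemma}\label{lem:gauss}
For every $H\in G$,
\begin{equation}\label{eq:gauss}
q^{-2m}\sum_{v\in\FF_{q^2}^m}\chi(v^*Hv)=(-q)^{-\rk H}.
\end{equation}
Consequently $Z(H,H')=(-q)^{-\rk(H-H')}$ is positive semidefinite on $G$.
Each element of rank $1$ equals $vv^*$ for exactly $q+1$ vectors $v$, and
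$$
\tfrac12q^{2m-1}\le N_1=\frac{q^{2m}-1}{q+1}\le q^{2m-1},\qquad
N_j\le\binom mj q^{2mj-j^2}.
$$
\end{lemma}
\textit{Proof.} A Hermitian form over $\FF_{q^2}$ has an orthogonal basis, so we
may assume that $H$ is diagonal with entries in $\FF_q$. The sum then factors over
the coordinates. The norm $t\mapsto t^{q+1}$ takes each nonzero value of $\FF_q$
exactly $q+1$ times. A diagonal entry $a\ne0$ thus contributes
$$
q^{-2}\sum_{t\in\FF_{q^2}}\chi(at^{q+1})=q^{-2}\bigl(1-(q+1)\bigr)=-1/q,
$$
and a zero entry contributes $1$. This proves~\eqref{eq:gauss}, and exhibits
$Z(H,H')$ as the average over $v$ of $\chi(v^*Hv)\overline{\chi(v^*H'v)}$.

An element of rank $j$ can be written $VH_0V^*$, where $V$ is the $m\times j$
reduced echelon basis of its column space and $H_0$ is Hermitian of size $j$.
There are at most $\binom mjq^{2j(m-j)}$ choices of $V$ and $q^{j^2}$ choices of
$H_0$. For $j=1$, $H_0$ is a nonzero element of $\FF_q$, which is the norm of
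exactly $q+1$ scalars. This gives the representation $vv^*$ and the value of
$N_1$, which lies between $(q-1)q^{2m-2}$ and $q^{2m-1}$.\BlackBox

\medskip
Let $R=\{(H,H'):\rk(H-H')=1\}$, so that $|R|=NN_1$. For a fixed $m$ and
$n\geq m^2$, we take $q=2^{\lfloor n/m^2\rfloor}$ and identify $G$ with a subset of
$\{0,1\}^n$, by writing out the entries in a representation of the field computed
from $n$ and padding with zeros. From the string $H$ one can list the $N_1$
matrices $H'$ with $(H,H')\in R$. By (K4) and~\eqref{eq:compare},
\begin{equation}\label{eq:edge}
E(H,H')\le d_K(H,H')+O(1)\le\log N_1+O(1)\qquad\text{on }R,
\end{equation}
with constants that do not depend on $n$.

\subsection{The case of the profile $t\mapsto2^{-\beta t}$}
Let $\beta>0$ lie outside $\Wcal$. Then $\beta<1$, and $r>1$ is not an odd
integer. Choose the integer $m\ge2$ with $2m-3<r<2m-1$, and let
$$
\delta=\min\{r-(2m-3),\ (2m-1)-r\}>0
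$$
be the distance from $r$ to the odd integers.

\begin{proposition}\label{prop:gap}
Every positive semidefinite matrix $M$ on $G$ with nonnegative entries satisfies
$$
\frac1{|R|}\sum_{(H,H')\in R}M(H,H')\ \le\ \bigl(2^{m+1}q^{-\delta}\bigr)^{1/r}\,|R|^{-\beta}\,\|M\|_p .
$$
\end{proposition}
\textit{Proof.} Take $Z$ from Lemma~\ref{lem:gauss}. Its positive entries are
those at which $\rk(H-H')$ is even. With $e(j)=j(2m-r-j)$,
$$
\|Z^+\|_r^r=N\sum_{j\text{ even}}N_jq^{-jr}\le2^mN\max_{j\text{ even}}q^{e(j)} .
$$
We have $e(1)-e(0)=2m-1-r$ and $e(1)-e(2)=r-2m+3$, while $e(j)<0=e(0)$ for
$j\ge3$. Hence $e(j)\le e(1)-\delta$ for every even $j$, and
$$
\|Z^+\|_r^r\le2^mNq^{2m-1-r-\delta}\le2^{m+1}q^{-\delta}\,|R|\,q^{-r}.
$$
Both $Z$ and $M$ are positive semidefinite, so $\langle Z,M\rangle\ge0$. Since
$Z=-1/q$ on $R$ and $M\ge0$,
$$
\frac1q\sum_RM\le\langle Z^-,M\rangle\le\langle Z^+,M\rangle\le\|Z^+\|_r\|M\|_p
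\le\frac1q\bigl(2^{m+1}q^{-\delta}|R|\bigr)^{1/r}\|M\|_p .
$$
Multiply by $q/|R|$ and use $1/r-1=-\beta$.\BlackBox

\medskip\noindent
\textit{Proof of Theorem~\ref{thm:main}(b).} By Lemma~\ref{lem:transfer} we may
take $\Delta=E$, and we may assume $n\geq m^2$. Suppose that
$|\log k+\beta E|\le\eta$ on $\{0,1\}^n$, and let $M$ be the restriction of $k$ to
$G$. By~\eqref{eq:edge}, $M\ge c\,2^{-\eta}N_1^{-\beta}$ on $R$ for a constant
$c>0$. By~\eqref{eq:kraft},
$$
\|M\|_p\le2^\eta\Bigl(\sum_{H,H'\in G}2^{-E(H,H')}\Bigr)^\beta\le2^\eta(C_0N)^\beta .
$$
As $|R|=NN_1$, Proposition~\ref{prop:gap} gives
$$
c\,2^{-\eta}N_1^{-\beta}\le\bigl(2^{m+1}q^{-\delta}\bigr)^{1/r}\,2^\eta\,C_0^\beta N_1^{-\beta}.
$$
Thus $2\eta\ge(\delta/r)\log q-O(1)$, which is the claim with
$c_\beta=\delta/(2rm^2)$.\BlackBox

\subsection{The case of an arbitrary decreasing profile}
One might hope to obtain wider kernels from other functions of the distance, such
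as a stretched exponential or an inverse power. This is impossible.

\begin{theorem}\label{thm:widest}
Let $f:\RR\to[0,\infty)$ be nonincreasing and tend to $0$ at $+\infty$. If $f(E)$
or $f(d_K)$ is essentially p.d., then $f(t)=O(2^{-2t/3})$ as $t\to\infty$.
\end{theorem}
\textit{Proof.} We give the proof for $E$. Every estimate on $E$ that it uses
also holds for $d_K$. Let $k\asymp f(E)$ be p.d. It is bounded, say by $\kappa$,
since $E$ is bounded below.

Consider a $D$-regular graph on a finite set $S$ of strings, whose second largest
eigenvalue is at most $\lambda\ge0$. Let $T$ be its adjacency matrix and $J$ the
matrix of ones. Then $\lambda I+\frac D{|S|}J-T$ is positive semidefinite, and
pairing it with $k$ gives the usual expander inequality
\begin{equation}\label{eq:expander}
\min_{x\sim y}k(x,y)\le\frac{\kappa\lambda}D+\frac1{|S|^2}\sum_{x,y\in S}k(x,y).
\end{equation}
We apply it to two families of graphs.

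By Friedman's theorem~\cite{Fri}, for fixed $D\ge3$ and $\varepsilon>0$, a random
$D$-regular graph has second eigenvalue at most $2\sqrt{D-1}+\varepsilon$ with
probability tending to $1$ as its size grows. Fix $u\ge1$ and $D=4^u$. For all
large $n$ there is thus a $D$-regular graph on
$$
S_{u,n}=\{1^u0w:\ w\in\{0,1\}^n\}
$$
with second eigenvalue at most $2^{u+1}$. Take the first one in lexicographic
order. It can be computed from any of its vertices, so (K4) gives $E\le2u+c_1$ on
its edges, with $c_1$ independent of $u$ and $n$. By~\eqref{eq:kraft}, for each $x$
at most $C_02^t$ strings $y$ have $E(x,y)\le t$. As $f$ tends to $0$, the last
term of~\eqref{eq:expander} tends to $0$ when $n\to\infty$. Hence
$f(2u+c_1)=O(2^{-u})$, and by monotonicity
\begin{equation}\label{eq:half}
k(x,y)=O\bigl(2^{-E(x,y)/2}\bigr).
\end{equation}

Next take $m=2$, $q=2^u$, and the Cayley graph on $G\subset\{0,1\}^{4u}$ with edge
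set $R$. It has $q^4$ vertices and degree $N_1\in[q^3/2,q^3]$. For $H\in G$, the
character $X\mapsto\chi(\tr HX)$ of $G$ is an eigenvector. By
Lemma~\ref{lem:gauss} its eigenvalue is
$$
\frac1{q+1}\sum_{v\ne0}\chi(v^*Hv)=\frac{q^4(-q)^{-\rk H}-1}{q+1},
$$
which equals $N_1$, $-(q^2-q+1)$ or $q-1$ when $\rk H$ is $0$, $1$ or $2$. In
particular only $H=0$ gives the trivial character, so all characters of $G$ arise
in this way, and we may take $\lambda=q-1$. By~\eqref{eq:half}
and~\eqref{eq:jensen}, the last term of~\eqref{eq:expander} is
$O(|G|^{-1/2})=O(q^{-2})$. The term $\kappa\lambda/D$ is also $O(q^{-2})$.
Together with~\eqref{eq:edge}, this gives $f(3u+c_2)=O(2^{-2u})$ for a constant
$c_2$, and monotonicity finishes the proof.\BlackBox

\medskip
Thus $k_{2/3}$ is, up to a constant factor, the largest kernel that decreases to
zero as a function of $E$. Theorem~\ref{thm:widest} also implies the result of
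Hou quoted in the introduction. Indeed, if $d_K^\alpha$ were Euclidean,
Schoenberg's theorem would make $\exp(-d_K^\gamma)$ p.d.\ for some $0<\gamma<1$,
and this profile decays too slowly.

The first family of graphs also shows why the distance must not be normalized.
Let $\NID(x,y)=E(x,y)/\max\{K(x),K(y)\}$.

\begin{corollary}
For every bounded p.d.\ kernel $k$ on $\Xcal$ and every $0<\varepsilon<\frac12$,
$$
\inf\{k(x,y):\NID(x,y)\le\varepsilon\}\ \le\ \sup\{k(x,y):\NID(x,y)\ge1-\varepsilon\}.
$$
\end{corollary}
\textit{Proof.} Fix $u$ and let $n\to\infty$. On $S_{u,n}$ the smallest complexity
tends to infinity, so all edges eventually have $\NID\le\varepsilon$. All
complexities are at most $n+O(\log n)$, and by~\eqref{eq:kraft} all but a vanishing
fraction of the pairs have $E\ge(1-\varepsilon/2)n$. These pairs eventually have
$\NID\ge1-\varepsilon$. By~\eqref{eq:expander}, the infimum exceeds the supremum
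by at most $2^{1-u}\sup|k|$. Now let $u\to\infty$.\BlackBox

\section{Explicit Bounds for Finite Codes and Margins}\label{sec:finite}
We close with a version of Theorem~\ref{thm:main} that involves no computability
and gives exact positive definiteness, and with the effect of the exponent on
classification.

\subsection{Codes on a Finite Set of Objects}\label{sec:codes}
A \emph{code} on a finite set $F$ is a symmetric function $L:F^2\to[0,\infty]$
with $\sum_{x,y}2^{-L(x,y)}\le1$. It lists the idealized lengths that a compressor
gives to pairs. Let $\omega_\beta(\nu)$ be the least $\omega$ such that every code
$L$ on $\nu$ objects admits a code $L'\le L+\omega$ for which $2^{-\beta L'}$ is
p.d.

\begin{proposition}\label{prop:codes}
If $\beta\in\Wcal$, then $\omega_\beta(\nu)=1$ for all $\nu\ge2$. For any other
$\beta>0$, with $m$ and $\delta$ as in Proposition~\ref{prop:gap},
$$
\frac{\delta\log\nu}{(r-1)m^2}-O(1)\ \le\ \omega_\beta(\nu)\ \le\ 2\log\nu .
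$$
\end{proposition}
\textit{Proof.} Let $\beta\in\Wcal$, $p=1/\beta$ and $A=2^{-\beta L}$, so that
$\sum A^p\le1$. It suffices to find a positive semidefinite $M\ge A$ with
$\sum M^p\le2$, since $L'=1-p\log M$ is then a code with $L'\le L+1$ and
$2^{-\beta L'}=2^{-\beta}M$.

If $\beta\ge1$, add the row sums of $A$ to its diagonal and use the subadditivity
of $t\mapsto t^p$. If $\beta<1$, apply Lemma~\ref{lem:sep} to the set $\Qcal$ of
symmetric $M\ge A$ with $\sum M^p\le2$. Given a positive semidefinite $Z\ne0$, put
$B=(Z^+/\|Z^+\|_r)^{r-1}$, so that $\|B\|_p=1$. Then $M=\max\{A,B\}$ lies in
$\Qcal$ and equals $A$ wherever $Z<0$. By Lemma~\ref{lem:odd},
$$
\langle Z,M\rangle\ge\langle Z^+,B\rangle-\langle Z^-,A\rangle\ge\|Z^+\|_r-\|Z^-\|_r\ge0 .
$$

One bit is necessary. Let $L(x,y)=L(y,x)=1$ for two objects $x\ne y$, and
$L=\infty$ elsewhere. If $2^{-\beta L'}$ is p.d., then $P=2^{-L'}$ satisfies
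$P(x,x)P(y,y)\ge P(x,y)^2$. Hence $1\ge4P(x,y)$, that is $L'(x,y)\ge2$.

Now let $\beta\notin\Wcal$. The constant code $L'=2\log\nu$ gives the upper bound.
For the lower bound we may assume $\nu\ge2^{m^2}$. Take
$q=2^{\lfloor(\log\nu)/m^2\rfloor}$, place $G$ inside $F$, and let $L=\log|R|$ on
$R$ and $L=\infty$ elsewhere. If $L'\le L+\omega$ is a code and $M=2^{-\beta L'}$
is p.d., then $\|M\|_p\le1$ and $M\ge2^{-\beta\omega}|R|^{-\beta}$ on $R$.
Proposition~\ref{prop:gap} gives $r\beta\,\omega\ge\delta\log q-m-1$, and
$r\beta=r-1$.\BlackBox

\medskip
For an admissible $\beta<1$, the matrix $M$ can be found by minimizing
$\|M\|_p$ over positive semidefinite $M\ge2^{-\beta L}$, which is a convex
program.

\subsection{Margins on Balanced Samples}
A \emph{balanced sample} consists of $\nu$ distinct strings $x_i$ with labels
$\sigma_i=\pm1$, half of each sign. Its margin for a kernel $k$ is the supremum of
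$\min_i\sigma_i(h(x_i)+b)$ over $b\in\RR$ and over $h$ in the unit ball of the
reproducing kernel Hilbert space of $k$.

\begin{corollary}\label{cor:margin}
Let $k\asymp f(E)$ be p.d., with $f$ as in Theorem~\ref{thm:widest}. Every
balanced sample of size $\nu$ has margin $O(\nu^{-1/3})$. For $\beta\in\Wcal$ with
$\beta\le1$, and $\nu$ a power of $2$, the largest margin of such a sample for
$k_\beta$ is $\Theta(\nu^{-\beta/2})$. In particular $k_{2/3}$ attains the first
bound.
\end{corollary}
\textit{Proof.} Suppose that $0\le k\le C2^{-\gamma E}$ with $0<\gamma\le1$.
By~\eqref{eq:jensen} the Gram matrix of the sample has row sums
$O(\nu^{1-\gamma})$. The same bound holds for its largest eigenvalue, so
$\sum_ih(x_i)^2=O(\nu^{1-\gamma})$ whenever $\|h\|\le1$. If $(h,b)$ achieves a
margin $\rho>0$, then $|h|\ge\rho$ on a class with $\sigma b\le0$. Hence
$\rho^2=O(\nu^{-\gamma})$. We may take $\gamma=\frac23$ in general by
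Theorem~\ref{thm:widest}, and $\gamma=\beta$ for $k_\beta$.

For the lower bound let $\nu=2^{u+1}$ and take the classes
$S_\pm=\{1^u0vw_\pm:v\in\{0,1\}^u\}$. Within a class, $E\le u+O(1)$ by (K4). So
$k_\beta\ge c\nu^{-\beta}$ there, with $c>0$ independent of $u$ and $w_\pm$. Let
$w_+$ be empty. Since $E(x,y)\ge|K(x)-K(y)|-O(1)$, a string $w_-$ of large enough
complexity makes $k_\beta\le\frac c2\nu^{-\beta}$ between the classes. The function
$h=\frac2\nu\sum_i\sigma_ik_\beta(x_i,\cdot)$ then satisfies
$\sigma_ih(x_i)\ge\frac c2\nu^{-\beta}$ for all $i$, while
$\|h\|^2=O(\nu^{-\beta})$ by~\eqref{eq:jensen}. Normalizing $h$ gives the
claim.\BlackBox

\medskip
A positive nonincreasing profile with $f(t)=O(2^{-t})$, such as the Gaussian one,
is always essentially p.d.: its row sums are bounded by~\eqref{eq:kraft}, so a
constant added to the diagonal suffices. The same proof with $\gamma=1$ shows that
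its margins are $O(\nu^{-1/2})$, the order already achieved by the kernel
$\mathbf 1_{x=y}$. Among exponential profiles, only the isolated exponents
$\frac23,\frac45,\frac67,\dots$ give kernels that do better.
Table~\ref{tab:summary} evaluates our bounds at a few exponents.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c||c|c|c|}
\hline
$\beta$ & $r$ & Least error in $\log k$ & Overhead $\omega_\beta(\nu)$ & Best margin\\
\hline
$1/2$ & $2$ & $\ge n/16$ & $\ge(\log\nu)/4$ & no kernel\\
$2/3$ & $3$ & $O(1)$ & $1$ & $\Theta(\nu^{-1/3})$\\
$3/4$ & $4$ & $\ge n/72$ & $\ge(\log\nu)/27$ & no kernel\\
$4/5$ & $5$ & $O(1)$ & $1$ & $\Theta(\nu^{-2/5})$\\
$5/6$ & $6$ & $\ge n/192$ & $\ge(\log\nu)/80$ & no kernel\\
$1$ & $\infty$ & $O(1)$ & $1$ & $\Theta(\nu^{-1/2})$\\
\hline
\end{tabular}
\caption{The bounds of Theorem~\ref{thm:main}, Proposition~\ref{prop:codes} and
Corollary~\ref{cor:margin}, for strings of length $n$ and sets of $\nu$ objects.
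Lower bounds are shown up to an additive constant.}\label{tab:summary}
\end{center}
\end{table}

\begin{thebibliography}{BGL+98}

\bibitem[ABC+16]{Aza} Y.~Azar, N.~Buchbinder, T-H.~H. Chan, S.~Chen, I.~R. Cohen,
A.~Gupta, Z.~Huang, N.~Kang, V.~Nagarajan, J.~Naor and D.~Panigrahi. Online
algorithms for covering and packing problems with convex objectives. In
\emph{FOCS}, 2016.

\bibitem[Bac73]{Bac} G.~F. Bachelis. On the upper and lower majorant properties in
$L^p(G)$. \emph{Quarterly Journal of Mathematics}, 24, 1973.

\bibitem[BCN89]{BCN} A.~E. Brouwer, A.~M. Cohen and A.~Neumaier.
\emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem[BGL+98]{BGLVZ} C.~H. Bennett, P.~G\'acs, M.~Li, P.~Vit\'anyi and W.~Zurek.
Information distance. \emph{IEEE Transactions on Information Theory}, 44(4), 1998.

\bibitem[CiV05]{CiV} R.~Cilibrasi and P.~Vit\'anyi. Clustering by compression.
\emph{IEEE Transactions on Information Theory}, 51(4), 2005.

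\bibitem[Cut09]{Cut} M.~Cuturi. Kernels for measures defined on the Gram matrix of
their support. arXiv preprint, 2009.

\bibitem[CuV05]{CuV} M.~Cuturi and J.-P. Vert. The context-tree kernel for strings.
\emph{Neural Networks}, 18(8), 2005.

\bibitem[EL24]{EL} C.~Elphick and W.~Linz. Symmetry and asymmetry between positive
and negative square energies of graphs. \emph{Electronic Journal of Linear
Algebra}, 40, 2024.

\bibitem[Fri08]{Fri} J.~Friedman. A proof of Alon's second eigenvalue conjecture and
related problems. \emph{Memoirs of the American Mathematical Society}, 195, 2008.

\bibitem[GLS01]{GLS} A.~J. Grove, N.~Littlestone and D.~Schuurmans. General
convergence results for linear discriminant updates. \emph{Machine Learning}, 43,
2001.

\bibitem[HHO25]{HHO} B.~Hamzi, M.~Hutter and H.~Owhadi. Bridging algorithmic
information theory and machine learning: clustering, density estimation,
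Kolmogorov complexity-based kernels, and kernel learning in unsupervised learning.
\emph{Physica D}, 2025.

\bibitem[Hou26]{Hou} F.~Hou. Complete bipartite embeddings, lattice
non-embeddability, and non-Euclidean powers of information distance.
arXiv:2609.38919, 2026.

\bibitem[Hut25]{Hut} M.~Hutter. Properties of algorithmic information distance.
arXiv:2507.21988, 2025.

\bibitem[LCL+04]{LCLMV} M.~Li, X.~Chen, X.~Li, B.~Ma and P.~Vit\'anyi. The similarity
metric. \emph{IEEE Transactions on Information Theory}, 50(12), 2004.

\bibitem[LV19]{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov
Complexity and Its Applications}. Springer, 4th edition, 2019.

\bibitem[RST23]{RST} E.~R\"aty, B.~Sudakov and I.~Tomon. Positive discrepancy,
MaxCut, and eigenvalues of graphs. arXiv preprint, 2023.

\bibitem[See02]{See} M.~Seeger. Covariance kernels from Bayesian generative models.
In \emph{Advances in Neural Information Processing Systems 14}, 2002.

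\bibitem[Sra16]{Sra} S.~Sra. Positive definite matrices and the S-divergence.
\emph{Proceedings of the American Mathematical Society}, 144, 2016.

\bibitem[Zha24]{Zha} S.~Zhang. Extremal values for the square energies of graphs.
arXiv:2409.15504, 2024.

\end{thebibliography}
\end{document}
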